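\documentclass[11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cell}{\mathcal{P}}
\newcommand{\Start}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Minimax-Optimal Verification and Parameter Synthesis for Stochastic
Systems using Constant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verification and Parameter Synthesis using Constant Memory}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that maximizes the mean output of a stochastic simulator
at the minimax rate while storing only two nodes of a search tree.
For this task Musavi et al.\ proposed HOO-MB, which spends $N$ simulations in
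batches of size $b$, stores about $N/b$ nodes, and has simple regret
$O(((\log(N/b)+b)/N)^{1/(d+2)})$ in near-optimality dimension $d$. In their
bound, memory is saved at the expense of accuracy. We show that no such
trade-off is needed. Under weaker assumptions, and for $d>0$, our algorithm
(HID-MB) has regret $O(N^{-1/(d+2)}+(b/N)^{1/d})$. For safety verification
with unknown worst-case failure probability $p^*$, its regret is
\[
O\Big(\big(p^*(1-p^*)/N\big)^{1/(d+2)}+N^{-1/(d+1)}+(b/N)^{1/d}\Big).
\]
We prove that every term is necessary up to a constant factor, even with
unlimited memory. For $d=0$, a number of nodes independent of $N$ makes the
batch term $e^{-\Theta(N/b)}$, which is again optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bandit algorithms decide where to sample an unknown function when samples are
noisy and costly. On continuous domains, a standard approach is to refine a
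hierarchical partition wherever the function may be large. Hierarchical
optimistic optimization (HOO)~\cite{hoo} and its
successors~\cite{hct,poo,gpo,stroquool} work in this way, and they keep
statistics for a tree that grows with the sampling budget.

Musavi, Sun, Mitra, Dullerud and Shakkottai~\cite{musavi} applied this approach
to verification and parameter synthesis for Markov chains. To keep the tree
small, their algorithm HOO-MB simulates each chosen point $b$ times. With a
budget of $N$ simulations it stores about $N/b$ nodes, and their main theorem
bounds its expected simple regret by
\begin{equation}
\label{eq:source}
O\bigg(\Big(\frac{B\log(\lfloor (N-1)/b\rfloor+1)+b}{N}\Big)^{\frac1{d+2}}\bigg),
\end{equation}
where $d$ is the near-optimality dimension and $B$ is the associated constant.
If only a bounded number of nodes can be stored, this bound does not tend to
zero.

In this paper we determine the best possible regret for a given budget and
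batch size, and we attain it with constant memory. Our algorithm,
\emph{hierarchical iterative deepening with mini-batches} (HID-MB,
Algorithm~\ref{alg:hid}), needs no more prior knowledge than HOO-MB. Its
guarantee (Theorem~\ref{thm:upper}) improves on~\eqref{eq:source} in three
ways, which we state here for $d>0$.
(1)~It stores two nodes and a constant number of scalars, whatever the values
of $N$ and $b$.
(2)~Its regret is $O(N^{-1/(d+2)}+(b/N)^{1/d})$, with no logarithmic factor.
(3)~The noise enters through a bound on its variance, evaluated at the optimal
value, instead of a global sub-Gaussian constant. In verification this saves a
polynomial factor when failures are rare or almost certain.
Theorem~\ref{thm:lower} gives a matching lower bound.

Parts of this picture were known up to logarithmic factors.
StroquOOL~\cite{stroquool} has the exponents $1/(d+2)$ and $1/d$ in its
high-noise and low-noise regimes, but it stores a growing tree. The closest
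work on memory is that of Zhu and Huang~\cite{logli}, who obtain near-optimal
regret for Lipschitz bandits with $O(\log N)$ bits. Lyu and Huang~\cite{lyu}
combine a memory limit with a limit on the number of adaptive rounds, which is
a different notion of batching. Bounds that exploit small variance appear
in~\cite{ksu,vhct}. To our knowledge, no earlier result shows that constant
memory costs only a constant factor in this problem.
Section~\ref{sec:compare} gives a detailed comparison.

We build on several known ideas. Iterative deepening is classical~\cite{korf},
and it is the source of the memory saving in~\cite{logli}. Letting a newcomer
face increasingly strict tests before it replaces an incumbent comes from
streaming best-arm identification~\cite{assadi,jin}. Tying confidence to the
fraction of the budget already used is in the spirit of MOSS~\cite{moss}. The
difficulty here is that the candidates are regenerated in every phase by a
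noisy search of unknown size, and a union bound over them would cost a
logarithm.

\section{Model and problem statement}
\label{sec:model}

We use the model of~\cite{musavi}. A discrete-time Markov chain has a
transition kernel $\mathbb{P}_\beta$ indexed by a parameter
$\beta\in\mathcal{B}$, and it starts from a state in a set $\Theta$. The kernel
is accessible only through a simulator, which produces independent executions
$\alpha$ of a fixed length. We consider two problems.

\paragraph{Verification.}
The parameter and a measurable unsafe set $\mathcal{U}$ are fixed. For
$x\in\Theta$, let $f(x)$ be the probability that an execution from $x$ enters
$\mathcal{U}$. We want the value $p^*=\sup_\Theta f$ and an initial state that
nearly attains it. One simulation gives a Bernoulli observation with mean
$f(x)$.

\paragraph{Parameter Synthesis.}
The initial distribution and a reward $r(\alpha,\beta)$ are fixed. We want to
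maximize $f(\beta)=\E[r(\alpha,\beta)]$ over $\mathcal{B}$. One simulation
gives the observation $r(\alpha,\beta)$.

\subsection{A simple example}
\label{sec:example}

Let $\Theta=[0,1]^D$ and $f(x)=p\,\psi(x)$, where $\psi\ge0$ is $1$-Lipschitz
in the maximum norm and $\max\psi=1$. Suppose that we seek a state whose failure
probability is at least $(1-\lambda)p$. An analysis based on a sub-Gaussian
constant $\sigma^2$ asks for at least of order
$\sigma^2p^{-2}\lambda^{-D-2}$ simulations. Tuning $\sigma$ helps little,
because the sub-Gaussian tail bound forces
$\sigma^2\ge(1-p)^2/(2\log(1/p))$. Theorem~\ref{thm:upper} will show that
\begin{equation}
\label{eq:example}
O\Big(\lambda^{-D}\Big(\frac{1-p}{p\lambda^2}+\frac1{p\lambda}+b\Big)\Big)
\end{equation}
simulations give expected error $\lambda p$. For rare failures the cost thus
grows like $1/p$ instead of roughly $1/p^2$.

\section{Verification and Parameter Synthesis with Hierarchical Iterative
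Deepening}
\label{sec:main}

Both problems ask us to maximize a function $f:\X\to\mathbb{R}$ from noisy
observations. We assume that the maximum $f^*$ is attained at a point $x^*$,
which need not be unique. Fix integers $1\le b\le N$. In each \emph{query} the
algorithm chooses a point, depending on the past, and receives $b$ fresh
independent observations at that point. Points may be repeated. After at most
$N$ observations the algorithm returns a point $\bar x_N$, whose \emph{simple
regret} is
\[
S_N=f^*-f(\bar x_N).
\]

\begin{assumption}
\label{ass:noise}
An observation at $x$ has mean $f(x)$ and variance at most $V(f(x))$, where
$V:\mathbb{R}\to[0,\infty)$ is a known $L$-Lipschitz function.
\end{assumption}

We write $V^*=V(f^*)$. The $\sigma^2$-sub-Gaussian observations
of~\cite{musavi} satisfy Assumption~\ref{ass:noise} with $V\equiv\sigma^2$ and
$L=0$. Observations in $[0,1]$ satisfy it with $V(t)=\max\{0,t(1-t)\}$ and
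$L=1$.

Section~\ref{sec:alg} describes HID-MB and Section~\ref{sec:regret} states the
upper and lower bounds. Section~\ref{sec:apply} returns to Markov chains, and
Section~\ref{sec:params} discusses the inputs.

\subsection{Hierarchical tree search with constant memory}
\label{sec:alg}

We are given a binary tree of nonempty cells. The root cell is $\X$, and the
cell $\cell_v$ of a node $v$ is the disjoint union of the cells of its two
children. Each node has a fixed representative $x_v\in\cell_v$. The smoothness
parameters $\nu>0$ and $\rho\in(0,1)$ define
\[
\eps_h=\nu\rho^h,\qquad \eta=(1-\rho)/4 .
\]

HID-MB keeps an \emph{incumbent} $z$ and a \emph{bar} $\theta$, which is meant
to be a lower bound on $f(z)$. The bar never decreases. In phase $h$ the
algorithm traverses the tree down to depth $h$, skipping subtrees that appear
unable to reach the bar. Each visited node of depth $h$, called a \emph{leaf},
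challenges the bar until it loses. Every win makes the leaf the incumbent and
raises the bar by one step.

All decisions are made by one procedure, $\textsc{Test}(x,t,g,s)$, which
compares $f(x)$ with a threshold $t$ at resolution $g$ and strength $s$. Each
test adds a \emph{charge} $a$ to a counter $w$. While $w$ is small compared with
$N$, tests take many more observations than their charge. This makes the early
decisions reliable, and it multiplies the total budget needed by a constant
only.

\begin{algorithm}[t]
\caption{\small HID-MB. Inputs: budget $N$, batch size $b$, smoothness
$(\nu,\rho)$, noise bound $(V,L)$, list size $M\ge0$. If a test would exceed
the budget, the algorithm stops and returns the current pair $(z,\theta)$.}
\label{alg:hid}
\small
\begin{algorithmic}[1]
\State $w\gets0$, \ $\Start\gets\{\mathrm{root}\}$, \ $z\gets x_{\mathrm{root}}$
\State $\theta\gets(\text{mean of }b\lceil N/(8b)\rceil
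        \text{ observations at }z)-\nu$
\For{$h=1,2,\dots$, as long as $\Start\neq\emptyset$}
  \State $u\gets$ the power of two in $(\eta\eps_h/2,\eta\eps_h]$, \ $i\gets0$
  \For{$v$ of depth $k\le h$ in the subtrees rooted at $\Start$, in preorder}
    \If{$k\le h-2$}
      \If{$\textsc{Test}\big(x_v,\ \theta-(1+\eta)\eps_k,\ \eta\eps_k,\
           2\eta^{-1}\rho^{-(h-k)/2}\big)=\text{no}$}\label{ln:prune}
        \State skip the descendants of $v$ in this phase
      \EndIf
    \ElsIf{$k=h$}
      \While{$\textsc{Challenge}(x_v)=\text{win}$}
        \State $z\gets x_v$, \ $\theta\gets\theta+u$
      \EndWhile
    \EndIf
  \EndFor
  \If{at most $M$ nodes of depth $h-1$ were visited in this phase}
    \State $\Start\gets$ the set of these nodes
  \EndIf
\EndFor
\State \Return $(\bar x_N,\bar\theta_N)=(z,\theta)$
\Statex
\Procedure{Challenge}{$x$}
  \State $i\gets i+1$
  \For{$r=1,\dots,R_i$, where $R_i=\lceil\log_{64}(i+1)\rceil$}
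    \If{$\textsc{Test}\big(x,\ \theta+u+2^{-r}u,\ 2^{-r}u/3,\ 16^r\big)=\text{no}$}
      \Return loss
    \EndIf
  \EndFor
  \State \Return win
\EndProcedure
\Statex
\Procedure{Test}{$x,t,g,s$}
  \State $a\gets s\,(V(t)+Lg)/g^2$, \ $w\gets w+a$, \
         $\delta\gets\min\{1,24w/N\}^{3/4}$
  \State $m\gets$ the least positive multiple of $b$ with $m\delta\ge a$
  \State compute three means, each from $m$ fresh observations at $x$
  \State \Return yes if at least two means are $\ge t$, and no otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

The traversal needs no stack, since the next node is determined by the label of
the current one. Means are accumulated as running sums. With $M=0$, every phase
starts from the root, and the only nodes stored are the current node and the
incumbent. In general, at most $2M+2$ nodes and a constant number of scalars
are stored. A positive $M$ will be needed only when $d=0$ and the batch term
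dominates.

\subsection{Analysis of Regret Bound}
\label{sec:regret}

We begin with notation. Call a node \emph{optimal} if its cell contains $x^*$.
Call a node $v$ of depth $h$ \emph{good} if
$\sup_{\cell_v}f\ge f^*-2\eps_h$, and \emph{bad} otherwise. Let $\mathcal{N}_h$
be the number of good nodes of depth $h$. As in~\cite{poo}, we assume smoothness
only along the optimal path.

\begin{assumption}
\label{ass:smooth}
For every $h\ge0$, we have $f\ge f^*-\eps_h$ on the cell of the optimal node of
depth $h$.
\end{assumption}

This follows from the case $c=0$ of Assumption~2 in~\cite{musavi}. That
assumption requires $f\ge f^*-\max\{2c,c+1\}\eps_h$ on every depth-$h$ cell
whose supremum is at least $f^*-c\eps_h$.

\begin{definition}
\label{def:dim}
The function $f$ has \emph{near-optimality dimension at most $d\ge0$ with
constant $B$} if $\mathcal{N}_h\le B\rho^{-dh}$ for all $h\ge0$.
\end{definition}

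In~\cite{musavi} this inequality is imposed only up to a maximal depth. Our
proof also uses finitely many depths, namely those up to $H$ for accuracy of
order $\eps_H$ (Lemma~\ref{lem:master}). The algorithm knows neither $d$ nor $B$.

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold, and let $f$ have
near-optimality dimension at most $d$ with constant $B$. If $d>0$, then for all
$1\le b\le N$ and $M\ge0$, HID-MB satisfies $\E[S_N]\le C\nu\Psi$, where
\begin{equation}
\label{eq:psi}
\Psi=\Big(\frac{BV^*}{\nu^2N}\Big)^{\frac1{d+2}}
    +\Big(\frac{BL}{\nu N}\Big)^{\frac1{d+1}}
    +\Big(\frac{Bb}{N}\Big)^{\frac1d}.
\end{equation}
If $d=0$, the same holds with the last term replaced by
$\exp(-c\sqrt{N/(Bb)})$ for any $M\ge0$, and by $\exp(-cN/(Bb))$ for $M\ge4B$.
The constants $C,c>0$ depend only on $\rho$ and $d$.
\end{theorem}

\begin{proof}[outline; the full proof is in Appendices~\ref{app:upper}
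and~\ref{app:phase}]
Phase $h$ should bring the bar within $O(\eps_h)$ of $f^*$. Of the tests in
line~\ref{ln:prune}, only those on the optimal path must be right. A bad node
survives its tests with probability at most $1/4$ and has two children, so the
subtrees explored by mistake have bounded expected size.

The thresholds within a challenge decrease, and their intervals of ambiguity
are disjoint. A leaf can therefore lose after the first stage only if a test is
wrong, and lost challenges have constant average cost. Won challenges are
expensive, but each phase has a bounded number of them. The total charge of
phase $h$ is then of order $B\rho^{-dh}(V^*/\eps_h^2+L/\eps_h)$.

Let $H$ be the last phase that the budget covers according to these bounds. The
counter $w$ makes phase $h\le H$ fail with probability $O(\rho^{3(H-h)/2})$. A
first failure in phase $h$ costs $O(\eps_h)$ on average, and these losses sum to
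$O(\eps_H)$. \qed
\end{proof}

The next theorem shows that more memory would not help.

\begin{theorem}
\label{thm:lower}
Let $\X=[0,1)$ carry the dyadic partition, and let $d\ge0$ satisfy
$\rho^{-d}\le2$. There are $B_0,c,C>0$, depending only on $\rho$ and $d$, with
the following property. Let $B\ge B_0$, and let $h_0\ge1$ be an integer with
$B\rho^{-dh_0}\le B_02^{h_0}$. Consider either
\begin{itemize}
\item[(a)] Gaussian observations of variance $\sigma^2$, so that $V^*=\sigma^2$
and $L=0$; or
\item[(b)] Bernoulli observations with $f^*=p\in[\nu,1]$, so that $V^*=p(1-p)$
and $L=1$.
\end{itemize}
For all $1\le b\le N$ and every randomized algorithm, there is an $f$ of
near-optimality dimension at most $d$ with constant $B$ such that
\[
\E[S_N]\ge c\,\nu\min\{\rho^{2h_0},\Psi\}.
\]
For $d=0$, the last term of $\Psi$ is read as $\exp(-CN/(Bb))$. The function $f$
has a unique maximizer and varies by at most $\eps_h$ on every cell of depth
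$h$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By the last sentence, the hard
instances also satisfy the stronger assumptions of~\cite{musavi}. The
conditions on $d$ and $h_0$ reflect the trivial bound $\mathcal{N}_h\le2^h$. A
suitable $h_0$ exists whenever $\rho^{-d}<2$, and $h_0=1$ works for $B=B_0$.
Since $h_0$ does not depend on $N$ or $b$, the minimum equals $\Psi$ once $N/b$
is large enough.

\subsection{Verification and Parameter Tuning with HID-MB}
\label{sec:apply}

\paragraph{Verification.}
We run HID-MB on $\X=\Theta$ with $V(t)=\max\{0,t(1-t)\}$ and $L=1$. The tests
evaluate $V$ only at their own thresholds, so $p^*$ need not be known. For the
example of Section~\ref{sec:example}, halving the coordinates in turn gives
$\nu=2p$, $\rho=2^{-1/D}$, $B=1$ and $d=D$, and~\eqref{eq:example} follows.

\paragraph{Parameter Synthesis.}
We run HID-MB on $\X=\mathcal{B}$ with $V\equiv\sigma^2$, where $\sigma^2$
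bounds the variance of the reward. This covers quadratic costs of linear
systems with Gaussian disturbances and bounded gains. Such costs have finite
variance but are in general not sub-Gaussian.

\begin{proposition}
\label{prop:ver}
In the verification problem, under the hypotheses of Theorem~\ref{thm:upper},
the bound of that theorem holds with $V^*=p^*(1-p^*)$ and $L=1$. Moreover:
\begin{itemize}
\item[(i)] The same bound holds for $\E|\bar\theta_N-p^*|$ if
$N\ge CB(b+V^*/\nu^2+1/\nu)$.
\item[(ii)] For $\nu\le1$ and $M=0$, these guarantees can be attained with a
state of $O(\log N)$ bits between observations.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) is proved together with Theorem~\ref{thm:upper} in
Appendix~\ref{app:upper}. For (ii), every charge in phase $h$ is at least
$s/g\ge\rho^{-h/2}\ge1$. Rounding the charges up to integers therefore at most
doubles them, which affects only constants in the proof. A test uses at least
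as many observations as its charge, so only $O(\log N)$ phases are reached, and
node labels have $O(\log N)$ bits. The initial bar is determined by an integer
count. The current bar exceeds it by an integer multiple of $u$, and this
integer is at most polynomial in $N$. The same is true of all counters and
running sums. \qed
\end{proof}

The order $\log N$ cannot be reduced. An output determined by $W$ bits has
worst-case regret at least $\nu\rho^W/8$ (Appendix~\ref{app:lower}). A similar
bound for cumulative regret is proved in~\cite{logli}.

\subsection{Discussions on choice of parameter values}
\label{sec:params}

\textbf{Batch size $b$:}
Fix $V\equiv\sigma^2>0$ and $d>0$. By Theorems~\ref{thm:upper}
and~\ref{thm:lower}, the rate $N^{-1/(d+2)}$ is attainable exactly when
$b=O(N^{2/(d+2)})$. At $b=N^{2/(d+2)}$, the bound~\eqref{eq:source} gives only
$N^{-d/(d+2)^2}$. In HID-MB the number of stored nodes does not depend on $b$,
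so the batch size can be chosen to suit the simulator.

\textbf{List size $M$:}
For $d>0$, take $M=0$. For $d=0$ and $V\equiv\sigma^2>0$, this choice still
gives the optimal rate $N^{-1/2}$ for all $b\le c'N/\log^2N$, with $c'>0$
independent of $N$. For larger batches, $M\ge4B$ gives the optimal exponential
decay, up to the constant in the exponent. We do not know whether this decay
can be attained with a number of nodes independent of $B$.

\textbf{Smoothness parameters $(\nu,\rho)$:}
Like HOO-MB, our algorithm takes these as inputs. Any pair satisfying
Assumption~\ref{ass:smooth} may be used, with $(B,d)$ measured for that pair.
Methods for unknown smoothness are given in~\cite{poo,gpo,stroquool}.

\section{Comparison with earlier bounds}
\label{sec:compare}

Our results are theoretical, and we report no experiments.
Table~\ref{tab:compare} lists the closest guarantees.

\begin{table}[ht]
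\centering
\small
\def\arraystretch{1.3}
\setlength\tabcolsep{3pt}
\caption{\small Simple regret for $d>0$ and a fixed noise level. The symbol
$\widetilde O$ hides powers of $\log N$.}
\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Method} & \textbf{Regret} & \textbf{Memory}\\
\hline
HOO-MB~\cite{musavi} & $O\big(((\log(N/b)+b)/N)^{1/(d+2)}\big)$ & $N/b$ nodes\\
\hline
StroquOOL~\cite{stroquool} & $\widetilde O\big(N^{-1/(d+2)}+(b/N)^{1/d}\big)$
 & growing tree\\
\hline
Log-Li~\cite{logli}, $b=1$ & $\widetilde O\big(N^{-1/(d+2)}\big)$
 & $O(\log N)$ bits\\
\hline
HID-MB & $O\big(N^{-1/(d+2)}+(b/N)^{1/d}\big)$ & 2 nodes\\
\hline
Lower bound & $\Omega\big(N^{-1/(d+2)}+(b/N)^{1/d}\big)$ & unlimited\\
\hline
\end{tabular}
\end{table}

The entry for StroquOOL comes from applying it to batch means, using its
authors' remark that sub-Gaussian noise may replace bounded noise. It has the
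advantage of needing neither the smoothness nor the noise level. For $d>1$, the
exponent $1/d$ can also be extracted from the proof in~\cite{musavi} by keeping
its three partial bounds separate. Both routes retain logarithmic factors and a
growing tree. Log-Li assumes a globally Lipschitz function, with $d$ its
zooming dimension. It controls cumulative regret, which we do not study.

Concerning the noise, VHCT~\cite{vhct} has a bound in terms of the largest
variance over the domain. Kleinberg, Slivkins and Upfal~\cite{ksu} obtain the
exponent $1/(d+1)$ for Lipschitz bandits whose best payoff is $1$. Both results
carry logarithmic factors and use growing memory.

For globally H\"older functions with exponent at most one, MOSS~\cite{moss} on a
uniform grid already avoids the logarithm. It stores the whole grid, and it
pays for the ambient dimension instead of the near-optimality
dimension.\footnote{The preprint~\cite{paquier} states a lower bound with an
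extra logarithmic factor for sequential optimization over H\"older classes. For
exponents at most one, that statement conflicts with this grid argument, and
also with Theorem~\ref{thm:upper}. We do not use it.}

The proof of Theorem~\ref{thm:lower} follows the usual method of hiding a small
bump among many cells~\cite{auer,hoo}. Related lower bounds are studied by Du
and Hong~\cite{du} for the dependence on the variance, and by Fiegel, Gabillon
and Valko~\cite{fiegel} for multi-fidelity tree search.

\section{Conclusions}

We determined the minimax simple regret of hierarchical optimization with
mini-batches, in terms of the budget, the batch size, the variance at the
optimum and the number of near-optimal cells. HID-MB attains it with a number
of stored nodes that does not grow with the budget. Two questions remain open.
One is whether the list of $O(B)$ nodes is necessary for exponential convergence
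when $d=0$. The other is how the method performs in practice, since we have not
tried to make its constants small.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Put $\kappa_h=V^*/\eps_h^2+L/\eps_h$. Then
\begin{equation}
\label{eq:kappa}
\kappa_k\le\rho^{h-k}\kappa_h\qquad\text{for }k\le h.
\end{equation}
We prove the following more general statement.

\begin{lemma}
\label{lem:master}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold. Let $H\ge0$, and let
$n_0\le\dots\le n_H$ satisfy $\mathcal{N}_h\le n_h$. Put $q_h=n_h$ if
$M\ge4n_H$, and $q_h=n_0+\dots+n_h$ otherwise. There are constants $C_0,C$,
depending only on $\rho$, such that
\begin{equation}
\label{eq:budget}
N\ge C_0\Big(n_H\kappa_H+b\sum_{h=0}^Hq_h\Big)
\end{equation}
implies $\E[S_N]+\E|\bar\theta_N-f^*|\le C\eps_H$.
\end{lemma}

\paragraph{The lemma implies the theorem.}
Take $n_h=B\rho^{-dh}$, and let $J\ge0$ be the least value of $H$ for
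which~\eqref{eq:budget} fails. If $J=0$, then $S_N\le\nu=\eps_J$ by
Assumption~\ref{ass:smooth}. Otherwise we apply the lemma with $H=J-1$. In both
cases $\E[S_N]\le C\nu\rho^J$.

By the choice of $J$, one of the three quantities
\[
\frac{BV^*}{\nu^2}\rho^{-(d+2)J},\qquad
\frac{BL}{\nu}\rho^{-(d+1)J},\qquad
b\sum_{h=0}^Jq_h
\]
exceeds $N/(3C_0)$. If $d>0$, the sum is at most $B\rho^{-dJ}/(1-\rho^d)^2$. If
$d=0$, it is at most $B(J+1)^2$, and at most $B(J+1)$ when $M\ge4B$. Solving for
$\rho^J$ gives $\rho^J\le C\Psi$ in every case, which proves
Theorem~\ref{thm:upper}. The condition in Proposition~\ref{prop:ver}(i) ensures
$J\ge1$, so that statement follows too.

\medskip
We now prove Lemma~\ref{lem:master}. From here to the end of
Appendix~\ref{app:phase}, $C$ denotes constants that depend only on $\rho$. Note
that $n_h\ge1$.

\paragraph{Step 1: a single test.}
Call a test \emph{wrong} if it answers yes although $f(x)\le t-g$, or no
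although $f(x)\ge t+g$.

\begin{lemma}
\label{lem:test}
Let $G=|f(x)-t|\ge g$. Given the past, $\textsc{Test}(x,t,g,s)$ is wrong with
probability at most $3\,(\delta g/(sG))^2$.
\end{lemma}

\begin{proof}
We have $V(f(x))\le V(t)+LG\le(G/g)(V(t)+Lg)\le Gga/s$. By Chebyshev's
inequality and $a\le m\delta$, each mean deviates from $f(x)$ by $G$ or more
with probability at most $\delta g/(sG)$. A wrong answer requires this of two of
the three independent means. \qed
\end{proof}

\paragraph{Step 2: initialization.}
Let $\xi$ be the error of the initial mean, and let $E_0=\{|\xi|\le\nu\}$. Since
$f(x_{\mathrm{root}})\ge f^*-\nu$, inequalities~\eqref{eq:kappa}
and~\eqref{eq:budget} with $C_0\ge8$ give
\begin{equation}
\label{eq:init}
\E[\xi^2]\le\frac{8(V^*+L\nu)}{N}=\frac{8\nu^2\kappa_0}{N}\le\nu^2\rho^H,
\qquad \Pr(E_0^c)\le\rho^H .
\end{equation}
On $E_0$ the initial bar lies in $[f^*-3\nu,f^*]$.

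\paragraph{Step 3: successful phases fit in the budget.}
The \emph{free run} is the algorithm without the budget check. The actual run is
an initial segment of it. Let $C_1\ge1$ be the constant of
Lemma~\ref{lem:phase} below. Call phase $h\in\{1,\dots,H\}$ \emph{successful}
if it is completed and
\begin{itemize}
\item[(S1)] at its end, $f^*-(1+2\eta)\eps_h\le\theta\le f^*$;
\item[(S2)] it visits at most $4n_h$ nodes of depth $h-1$;
\item[(S3)] it makes at most $C_1q_h$ tests, of total charge at most
$C_1n_h\kappa_h$.
\end{itemize}
Let $E_h$ be the event that $E_0$ holds and phases $1,\dots,h$ are successful.
Set
\[
C_0=24C_1/(1-\rho),\qquad \phi_h=\rho^{3(H-h)/2}.
\]
On $E_h$, by~\eqref{eq:kappa} and~\eqref{eq:budget}, we have up to the end of
phase $h$
\begin{equation}
\label{eq:counter}
w\le\frac{C_1n_H\kappa_H\,\rho^{H-h}}{1-\rho}\le\frac{N}{24}\rho^{H-h},
\qquad\text{and so}\qquad \delta^2\le\phi_h .
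\end{equation}

A test uses at most $3(a/\delta+b)$ observations, where $a/\delta$ is read as
$0$ if $a=0$. Its value of $\delta$ is computed after $a$ is added to $w$. Hence,
on $E_h$, the tests of phases $1,\dots,h$ satisfy
\[
\sum\frac a\delta\le\int_0^{N/24}(24y/N)^{-3/4}\,dy=\frac N6 .
\]
Including the initialization, the number of observations is at most
\[
\frac N8+b+\frac N2+3C_1b\sum_{j=0}^Hq_j\le\frac N8+\frac N2+\frac N6<N .
\]
So on $E_h$ the actual run completes phase $h$. As the bar never decreases,
\begin{equation}
\label{eq:bar}
\bar\theta_N\ge f^*-3\eps_h\quad\text{on }E_h,\qquad 0\le h\le H.
\end{equation}

\paragraph{Step 4: the probability of success.}
Define the \emph{capped run} like the free run, except that tests in phase
$h\le H$ use $\min\{\delta,\sqrt{\phi_h}\}$ in place of $\delta$.
Lemma~\ref{lem:test} applies with this value.

\begin{lemma}
\label{lem:phase}
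There is $C_1\ge1$, depending only on $\rho$, such that in the capped run
$\Pr(E_{h-1}\setminus E_h)\le C\phi_h$ for $1\le h\le H$.
\end{lemma}

The proof is in Appendix~\ref{app:phase}. Give the two runs the same
observations until their values of $\delta$ first differ. If $E_h$ holds in the
capped run, then by~\eqref{eq:counter} the cap has no effect in phases
$1,\dots,h$. The two runs then agree through phase $h$, and $E_h$ holds in the
free run. Summing a geometric series, we obtain for the free run
\begin{equation}
\label{eq:fail}
\Pr(E_h^c)\le\rho^H+C\phi_h,\qquad
\sum_{h=1}^H\eps_h\big(\phi_h+\Pr(E_h^c)\big)\le C\eps_H .
\end{equation}
The second inequality uses $\eps_h\phi_h=\eps_H\rho^{(H-h)/2}$ and
$\eps_h\rho^H=\eps_H\rho^h$.

\paragraph{Step 5: the bar is not too low.}
On $E_0^c$ we have $f^*-\bar\theta_N\le2\nu+|\xi|\le3\xi^2/\nu$. On $E_0$ we
apply~\eqref{eq:bar} with the largest $h\le H$ for which $E_h$ holds.
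By~\eqref{eq:init} and~\eqref{eq:fail},
\begin{equation}
\label{eq:low}
\E(f^*-\bar\theta_N)_+\le\frac{3\E[\xi^2]}{\nu}+3\eps_H
 +\sum_{h=1}^H3\eps_{h-1}\Pr(E_h^c)\le C\eps_H .
\end{equation}

\paragraph{Step 6: the bar is not too high.}
Let $X_0=(\xi-\nu)_+$ be the initial value of $(\theta-f(z))_+$. Then
$\E[X_0]\le\E[\xi^2]/\nu\le\eps_H$. For $h\ge1$, let $X_h$ be the supremum of
$(\theta-f(z))_+$ over the moments just after a win in phase $h$ of the free
run, with $X_h=0$ if there is no win. Then
$(\bar\theta_N-f(\bar x_N))_+\le\sum_{h\ge0}X_h$.

Since $64^{R_i}\ge i+1$, we have
\begin{equation}
\label{eq:sumR}
\sum_{i\ge1}256^{-R_i}\le\sum_{i\ge1}(i+1)^{-4/3}\le3 .
\end{equation}
Let $\delta_{h,i}$ be the value of $\delta$ at stage $R_i$ of the $i$-th
challenge of phase $h$, or $0$ if that test is not made. Suppose that this
challenge is won and leaves $\theta-f(z)>y>0$. Then its last test was wrong,
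with $G\ge\max\{g,y\}$ and $g\le u$. By Lemma~\ref{lem:test}, this event has
probability at most
\[
3\cdot256^{-R_i}\,\E[\delta_{h,i}^2]\,\min\{1,u^2/y^2\}.
\]
Summing over $i$ and integrating over $y$ gives
$\E[X_h]\le18\,\eps_h\sup_i\E[\delta_{h,i}^2]$.

For $h\le H$, inequality~\eqref{eq:counter} gives
$\E[\delta_{h,i}^2]\le\phi_h+\Pr(E_h^c)$. For $h>H$ we use $\delta_{h,i}\le1$.
By~\eqref{eq:fail},
\begin{equation}
\label{eq:high}
\E(\bar\theta_N-f(\bar x_N))_+\le C\eps_H .
\end{equation}
Both $S_N$ and $|\bar\theta_N-f^*|$ are at most
$(f^*-\bar\theta_N)_++(\bar\theta_N-f(\bar x_N))_+$. So~\eqref{eq:low}
and~\eqref{eq:high} prove Lemma~\ref{lem:master}. \qed

\section{Appendix: Proof of Lemma~\ref{lem:phase}}
\label{app:phase}

We work in the capped run and fix $1\le h\le H$. We define five events
(G1)--(G5), each of which fails with probability at most $C\phi_h$. We then show
that, together with $E_{h-1}$, they imply $E_h$.

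\paragraph{Events for the pruning tests.}
Call a node \emph{misjudged} if its test in line~\ref{ln:prune} is wrong in some
phase $j\le h$. A node of depth $k$ is tested at most once in phase $j$. By
Lemma~\ref{lem:test}, that test is wrong with conditional probability at most
$\frac34\eta^2\phi_j\rho^{j-k}$. Since $1-\sqrt\rho\ge2\eta$,
\[
\sum_{j\le h}\tfrac34\eta^2\phi_j\rho^{j-k}
=\tfrac34\eta^2\phi_h\rho^{h-k}\sum_{j\le h}\rho^{(h-j)/2}
\le\tfrac14\phi_h\rho^{h-k}=:p_k .
\]

Consider nodes of depths $l,\dots,k$ on one path, and assign a phase to each.
The corresponding tests can occur only in a fixed order. By successive
conditioning, the probability that they are all made and all wrong is at most
the product of their bounds. Summing over the assignments, all these nodes are
misjudged with probability at most $p_l\cdots p_k\le4^{-(k-l)}p_k$.

For $k\le h-2$, let $F_k$ count the bad nodes $v$ of depth $k$ such that $v$ and
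all its bad ancestors are misjudged. The root is good, and descendants of bad
nodes are bad. At most $n_{l-1}2^{k-l+1}$ nodes of depth $k$ have a path whose
first bad node is at depth $l$. Hence
\[
\E[F_k]\le\sum_{l=1}^kn_{l-1}2^{k-l+1}4^{-(k-l)}p_k\le4n_kp_k .
\]
By Markov's inequality and $\sum_kp_k\le C\phi_h$, each of the following events
fails with probability at most $C\phi_h$.
\begin{itemize}
\item[(G1)] No optimal node is misjudged.
\item[(G2)] $F_k\le n_k$ for all $k\le h-2$.
\end{itemize}

\paragraph{Events for the challenges.}
Stage $r$ of a challenge has threshold $t_r=\theta+u+2^{-r}u$ and resolution
$g_r=2^{-r}u/3$. In phase $h$ it is wrong with conditional probability at most
$\pi_r=3\phi_h256^{-r}$. Put $A=\lceil6/(\eta\rho)\rceil$ and
$\Lambda=\lceil8n_h\rceil+A$.
\begin{itemize}
\item[(G3)] For every $i$, stage $R_i$ of the $i$-th challenge of phase $h$ is
not wrong.
\item[(G4)] No test is wrong in the first $A+1$ challenges of the optimal leaf
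of phase $h$.
\end{itemize}
By~\eqref{eq:sumR}, (G3) fails with probability at most $9\phi_h$. The event
(G4) fails with probability at most $(A+1)\sum_r\pi_r\le C\phi_h$.

Give \emph{weight} $64^r$ to a challenge that ends at stage $r$. For $r\ge2$,
\[
t_r+g_r=\theta+u+\tfrac43\,2^{-r}u=t_{r-1}-g_{r-1}.
\]
A loss at stage $r\ge2$ requires a yes at stage $r-1$ and a no at stage $r$. If
$f(x)\ge t_r+g_r$, the no is wrong. Otherwise the yes is wrong. Which case
applies is determined before the challenge starts, so a loss at stage $r$ has
conditional probability at most $\pi_{r-1}$. Since
$\sum_{r\ge2}64^r\pi_{r-1}=64\phi_h$, Markov's inequality shows that the next
event fails with probability at most $64\phi_h$.
\begin{itemize}
\item[(G5)] Among the first $\Lambda$ challenges of phase $h$, those lost at a
stage $r\ge2$ have total weight at most $\Lambda$.
\end{itemize}

From now on, assume $E_{h-1}$ and (G1)--(G5).

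\paragraph{The bar.}
At the start of phase $h$ we have $f^*-3\eps_{h-1}\le\theta\le f^*$. By (G3), a
point that wins the $i$-th challenge satisfies
$f(x)>t_{R_i}-g_{R_i}>\theta+u$. Thus $\theta\le f^*$ throughout phases
$1,\dots,h$. Each win in phase $h$ raises the bar by $u>\eta\eps_h/2$, so this
phase has at most $A$ wins and is finite.

\paragraph{Proof of (S1).}
When an optimal node $v$ of depth $k$ is tested in line~\ref{ln:prune},
\[
f(x_v)\ge f^*-\eps_k\ge\theta-\eps_k=t+g .
\]
By (G1) the answer is yes. Therefore $\Start$ contains an optimal node at the
start of each phase up to $h$, and phase $h$ visits its optimal leaf $v$. This
leaf loses one of its first $A+1$ challenges, say at stage $r$. By (G4), at that
moment $f(x_v)<t_r+g_r<\theta+2u$. Hence $\theta>f^*-\eps_h-2\eta\eps_h$, which
gives (S1).

\paragraph{Proof of (S2).}
Suppose that a bad node $v$ of depth $k$ is tested in phase $j$, where
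$k+2\le j\le h$. By (S1) for phase $j-1$, we have
$\theta\ge f^*-(1+2\eta)\rho\eps_k$. Since $(1+2\eta)(1+\rho)\le2$,
\[
t-g=\theta-(1+2\eta)\eps_k\ge f^*-2\eps_k>f(x_v).
\]
So a bad node receives a yes only if it is misjudged. A node is tested only if
each of its proper ancestors has received a yes, in the current phase or an
earlier one. By (G2), at most $\mathcal{N}_k+F_k\le2n_k$ nodes of depth
$k\le h-2$ receive a yes in phases $1,\dots,h$. It follows that phase $h$ visits
at most $4n_k$ nodes at each depth $k\le h-1$, and at most $8n_h$ leaves. This
gives (S2).

\paragraph{Proof of (S3).}
A pruning test at depth $k$ in phase $h$ has $|t-f^*|\le5\eps_k$, so
$V(t)+Lg\le V^*+6L\eps_k$. By~\eqref{eq:kappa}, its charge is at most
\[
C\rho^{-(h-k)/2}\kappa_k\le C\rho^{(h-k)/2}\kappa_h .
\]
The pruning tests therefore have total charge at most $Cn_h\kappa_h$, and there
are at most $4(n_0+\dots+n_h)$ of them. Phase $1$ has none. If $M\ge4n_H$ and
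$h\ge2$, then (S2) for phase $h-1$ shows that $\Start$ consists of nodes of depth
$h-2$. In that case there are at most $4n_h$ pruning tests. In all cases their
number is at most $4q_h$.

Each leaf loses once, and there are at most $A$ wins. So phase $h$ has at most
$\Lambda$ challenges. A won challenge has weight
$64^{R_i}\le64(\Lambda+1)$. By (G5), the total weight of the first-stage losses,
the later losses and the wins is at most
\[
64\Lambda+\Lambda+64A(\Lambda+1)\le Cn_h .
\]
All thresholds $t_r$ lie within $C\eps_h$ of $f^*$, so stage $r$ has charge
\[
16^r\,\frac{V(t_r)+Lg_r}{g_r^2}\le C\,64^r\kappa_h .
\]
A challenge thus has charge at most $C\kappa_h$ times its weight, and its number
of tests is at most its weight. The challenges contribute at most $Cn_h$ tests
and charge at most $Cn_h\kappa_h$. This gives (S3) for a suitable $C_1$ depending
only on $\rho$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:lower}}
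\label{app:lower}

\paragraph{The hard functions.}
Let $q=\lfloor\log8/\log(1/\rho)\rfloor$ and $B_0=2^{q+1}$. Let $T_h$ be the
largest power of two not exceeding $\min\{2^h,\,2B\rho^{-dh}/B_0\}$. Then
$T_0=1$, $T_1=2$ and $T_{h+1}/T_h\in\{1,2\}$. Moreover,
\begin{equation}
\label{eq:width}
2^qT_h\le B\rho^{-dh}\quad(h\ge0),\qquad
T_h\ge\frac{B\rho^{-dh}}{2B_0}\quad(h\ge h_0).
\end{equation}

Fix $k\ge h_0$ and $0<\tau\le\eps_k/4$. Let $Z\subset[0,1)$ be a nonempty finite
set whose points lie in distinct cells of depth $k$, and which meets at most
$T_h$ cells at every depth $h$. Let $\ell(x)\in\{0,1,\dots,\infty\}$ be the
largest depth at which $x$ shares a cell with a point of $Z$, and put
$\eps_\infty=0$. For $z\in Z$, let $\cell(z)$ be its cell of depth $k$. Define
\[
f_\circ(x)=p-\tau-\tfrac14\eps_{\ell(x)},\qquad
f_z=f_\circ+\tau\one_{\cell(z)},
\]
with $p=0$ in case (a).

The function $f_z$ has the unique maximizer $z$, with value $p$. Every point
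outside $\cell(z)$ has regret at least $\tau$. In case (b), all values of
$f_\circ$ and $f_z$ lie in $[p/2,p]$. On a cell of depth $h$, either
$\ell\ge h$ or $\ell$ is constant. The indicator is constant on that cell unless
$h<k$, and then $\tau\le\eps_h/4$. So $f_z$ varies by at most $\eps_h$ on the
cell.

Suppose that the ancestor at depth $h-q$ of a depth-$h$ cell misses $Z$. Then
every point of the cell has regret at least $\rho^{-q-1}\eps_h/4>2\eps_h$.
Hence $\mathcal{N}_h\le2^qT_h\le B\rho^{-dh}$. This also holds for $h<q$, since
then $\mathcal{N}_h\le2^q$. So $f_z$ has all the required properties.

\paragraph{The polynomial terms.}
Since $T_{h+1}/T_h\in\{1,2\}$, we can choose $Z$ with $|Z|=T_k$. Let $P_\circ$
and $P_z$ be the laws of the run under $f_\circ$ and $f_z$. Let $N_z$ be the
expected number of observations in $\cell(z)$ under $P_\circ$, so that
$\sum_zN_z\le N$. The total variation distance $D_z$ between $P_\circ$ and $P_z$
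obeys three bounds.
\begin{itemize}
\item If $V^*>0$, then $D_z\le\tau\sqrt{N_z/V^*}$. Indeed, one observation in
$\cell(z)$ has Kullback--Leibler divergence $\tau^2/(2\sigma^2)$ in case (a). In
case (b) the divergence is at most $\tau^2/(y(1-y))\le2\tau^2/V^*$, where
$y\in[p/2,p]$ is the value of $f_z$. The chain rule and Pinsker's inequality
give the claim.
\item In case (b), $D_z\le\tau N_z$, because each observation in $\cell(z)$ can
be coupled so that it differs with probability $\tau$.
\item Always $D_z\le N_z/b$, because the runs agree until $\cell(z)$ is
queried.
\end{itemize}
By Jensen's inequality, the average of $D_z$ over $Z$ is at most $1/4$ if one of
the following holds:
\begin{equation}
\label{eq:cases}
\tau^2N\le V^*T_k/16,\qquad \tau N\le LT_k/4,\qquad N\le bT_k/4 .
\end{equation}
The average of $P_\circ(\bar x_N\in\cell(z))$ is at most $1/T_k\le1/2$. So under
any one of the conditions~\eqref{eq:cases}, some $f_z$ has $\E[S_N]\ge\tau/4$.

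Let $\Psi_1,\Psi_2,\Psi_3$ be the three terms of $\Psi$. For $j\in\{1,2\}$ with
$\Psi_j>0$, put $\psi=\min\{\rho^{h_0},\Psi_j\}$, and choose $k\ge h_0$ with
$\rho^{k+1}<\psi\le\rho^k$. By~\eqref{eq:width},
$T_k\ge\rho^dB\psi^{-d}/(2B_0)$. We also have
$\nu^2\psi^2N\le BV^*\psi^{-d}$ if $j=1$, and $\nu\psi N\le BL\psi^{-d}$ if
$j=2$. Hence $\tau=c\nu\psi$, with $c=c(\rho,d)\le1/4$ small enough, satisfies
the $j$-th condition in~\eqref{eq:cases}.

If $d>0$, let $k\ge h_0$ be the least integer with $B\rho^{-dk}\ge8B_0N/b$, and
take $\tau=\eps_k/4$. The third condition holds, and
$\tau\ge c\nu\min\{\rho^{h_0},\Psi_3\}$.

\paragraph{The exponential term.}
Let $d=0$. Put $T=T_{h_0}$, $k=h_0+\lceil8N/(bT)\rceil$ and $\tau=\eps_k/4$. Fix
$T$ cells of depth $h_0$ that have $T_h$ ancestors at each depth $h\le h_0$.
Form $Z$ by drawing one uniform point from each of them, independently.

Run the algorithm on $f_\circ$ and count its output as one more query, so that
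there are at most $2N/b$ queries. When a query $x$ falls in the depth-$h_0$ cell
of $z\in Z$, reveal the binary digits of $z$ up to and including the first one
that differs from $x$. The revealed digits and the fixed cells determine
$f_\circ(x)$. The unrevealed digits beyond position $h_0$ therefore remain
independent fair bits, and each query reveals at most two of them in
expectation.

If $\cell(z)$ is queried, at least $k-h_0$ such digits of $z$ are revealed. So
the expected number of queried cells $\cell(z)$ is at most
$4N/(b(k-h_0))\le T/2$. Now choose $z$ uniformly from $Z$. With probability at
least $1/2$, the run on $f_z$ agrees with the run on $f_\circ$ and returns a
point outside $\cell(z)$. Using $T\ge B/(2B_0)$, some instance satisfies
\[
\E[S_N]\ge\frac{\eps_k}{8}\ge c\nu\rho^{h_0}e^{-C'N/(Bb)}
\ge c\nu\min\big\{\rho^{2h_0},e^{-2C'N/(Bb)}\big\}.
\]

We have now shown the lower bound $c\nu\min\{\rho^{2h_0},\Psi_j\}$ for each $j$.
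Since $\Psi\le3\max_j\Psi_j$, Theorem~\ref{thm:lower} follows. \qed

\paragraph{The memory bound of Section~\ref{sec:apply}.}
Let $Z$ consist of one uniform point of $[0,1)$, and let
$f=p-\eps_{\ell}/4$. This function has the properties checked above. Suppose
that the output is determined by $W$ bits and by randomness independent of $f$.
Given that randomness, there are at most $2^W$ possible outputs, and they meet
at most half of the cells of depth $W+1$. So $\ell(\bar x_N)\le W$ with
probability at least $1/2$, and some instance has $\E[S_N]\ge\nu\rho^W/8$.

\end{document}
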